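# A short proof of the concavity criterion for the greedy algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In the ranking model of Faigle, Kern and Peis, a valuation on a finite family of sets defines a pair of dual linear programs, and a ranking function defines a greedy algorithm for them. Their main theorem says that four properties are equivalent: feasibility of all marginal vectors, primal optimality for all non-negative costs, dual optimality for all non-negative costs, and concavity of the greedy functional. We give an elementary proof that needs no separation theorem, strong duality or complementary slackness. The essential implication is obtained from a single midpoint inequality. The proof allows ties to be broken arbitrarily, which matters because the greedy value may depend on them. We also give a short direct proof of the same authors' sufficient condition for intersecting supermodular systems.

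## 1 Introduction

For which linear programs can a greedy procedure be trusted? Edmonds [2] showed that submodular constraints on the subsets of a finite set give such programs, and Lovász [9] characterized submodularity by the convexity of an extension of the set function. Extensions of this kind were later studied by Fujishige [7] for choice functions and by Faigle, Grabisch and Heyne [4] for cooperative games on general set systems.

The ranking model of Faigle, Kern and Peis [5] admits any real valuation on any finite family of non-empty sets. Their main result [5, Theorem 5.1] states that the greedy algorithm solves the primal program for all non-negative costs exactly when it solves the dual program for all such costs. Both properties are moreover equivalent to the feasibility of all marginal vectors and to the concavity of the greedy functional.

The substance of the theorem is the passage from concavity to feasibility. The proof in [5], the only one we know in this generality, takes three steps. It first identifies a kernel of the functional with the primal polyhedron and applies the representation theorem for positively homogeneous concave functions. Strong duality then shows the greedy dual solution to be optimal. (Faigle and Grabisch [3, Lemma 1] argue in the same way.) Finally, complementary slackness for a specially constructed cost vector identifies a primal optimum with the marginal vector.

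The purpose of this note is to replace these three steps by one inequality. Every ranking $\pi$ determines a basis of $\mathbb{R}^N$. On the positive combinations of this basis, the greedy functional $v_\mu$ is the linear function given by the marginal vector $h^\pi$. Any $d\ge 0$ is a difference of two such combinations, so concavity yields $\langle d,h^\pi\rangle\ge v_\mu(d)$. For incidence vectors $d$, this gives the constraints that $h^\pi$ has to satisfy (Theorem 5.1). No outside result is used. We also dispense with the uniqueness of the greedy solution asserted in [5, Lemma 4.1], which fails for some ranking functions (Example 4.1).

The ingredients have the following sources. The identity (5) and the bounds of Lemma 4.1 below appear in [5], and are proved again here. Our Lemma 5.1 describes an open cone of inputs, one point of which is constructed in [5, Lemma 5.2]. That a concave function lies below each of its full-dimensional linear pieces is a standard principle. It is familiar from the Lovász extension (see [9] and [10, Appendix A] for that setting) and from the theory of fans (see, e.g., [1, Sect. 2.1]). Hirai [8] has studied dual greedy algorithms in terms of simplicial cones. Our contribution is to show that this principle proves the whole theorem of [5] directly.

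Section 6 is independent of the main proof. It derives the sufficient condition of [5, Theorem 6.1], which extends a result of Frank [6], by the classical technique of uncrossing tight sets.

## 2 Combinatorial linear programs

Throughout, $N$ is a set of $n$ elements, $\mathcal F$ is a family of non-empty subsets of $N$, and $v:\mathcal F\to\mathbb{R}$ is an arbitrary *valuation*. We put $v(\emptyset)=0$ and, for $X\subseteq N$,

$$\mathcal F(X)=\{F\in\mathcal F\mid F\subseteq X\},\qquad \mathcal F_0(X)=\mathcal F(X)\cup\{\emptyset\}.$$

We write $\mathbf 1^X$ for the incidence vector of $X$ and $x(X)$ for $\langle \mathbf 1^X,x\rangle$. A cost vector $c\in\mathbb{R}^N_+$ determines the linear programs

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad x\ge 0,\quad x(F)\ge v(F)\ \ \forall F\in\mathcal F, \tag{1}$$

$$\max\ \langle v,y\rangle\quad\text{s.t.}\quad y\ge 0,\quad \sum_{F\in\mathcal F}y_F\mathbf 1^F\le c. \tag{2}$$

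If $x$ and $y$ are feasible, then

$$\langle v,y\rangle\le\sum_{F\in\mathcal F}y_F\,x(F)\le\langle c,x\rangle. \tag{3}$$

So feasible solutions with equal objective values are both optimal. This is all we need from linear programming.

## 3 Greedy rankings

### 3.1 Ranking functions

We fix a *ranking function* $\mu$, that is, a map that assigns to each $X\subseteq N$ a member $\mu(X)$ of $\mathcal F_0(X)$ of largest $v$-value.

For a sequence $\pi=p_1\dots p_k$ of elements of $N$, put $X_i=N\setminus\{p_1,\dots,p_{i-1}\}$. The sequence is a *ranking* if

$$p_i\in M_i:=\mu(X_i)\quad(i=1,\dots,k)\qquad\text{and}\qquad\mu(X_{k+1})=\emptyset .$$

The sets $M_1,\dots,M_k$ are its *Monge sets*. They are distinct, since $p_i$ lies in $M_i$ and in no later one.

### 3.2 The greedy algorithm

On input $c\ge0$, the algorithm of [5] maintains a vector $\gamma$ of residual weights and proceeds as follows.

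**Greedy Algorithm**

(G₀) Start with $X=N$, $\gamma=c$, $y=0$ and the empty sequence $\pi$.

(G₁) While $M:=\mu(X)$ is non-empty:

- select some $p\in M$ of least weight $\gamma_p$;
- set $y_M\leftarrow\gamma_p$ and then $\gamma\leftarrow\gamma-y_M\mathbf 1^M$;
- append $p$ to $\pi$ and delete it from $X$.

The output consists of a ranking $\pi=p_1\dots p_k$ and a *greedy solution* $y$ that vanishes outside the Monge sets. The weights never become negative, and a selected element has weight zero from then on. At termination we therefore have

$$c=\sum_{i=1}^k y_{M_i}\mathbf 1^{M_i}+\gamma,\qquad y\ge0,\quad\gamma\ge0,\quad\gamma_{p_1}=\dots=\gamma_{p_k}=0. \tag{4}$$

In particular, $y$ is feasible for (2).

## 4 Greedy functionals

Ties in (G₁) can affect the value of the greedy solution.

*Example 4.1* Let $N=\{1,2,3,4\}$ and, omitting braces, $\mathcal F=\{12,34,3,4\}$, with $v=1$ on $\mathcal F$. Take a ranking function with $\mu(N)=12$, $\mu(234)=34$ and $\mu(134)=3$, and let $c=\mathbf 1^N$. Selecting the element $1$ first leads to $y_{12}=y_{34}=1$ and the value $2$. Selecting $2$ first leads to $y_{12}=y_3=y_4=1$ and the value $3$.

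We therefore fix one run of the algorithm for each $c\ge0$ and denote its output by $(\pi(c),y(c))$. The choice is arbitrary, and no consistency between different inputs is required. The *greedy functional* is

$$v_\mu(c)=\langle v,y(c)\rangle\qquad(c\in\mathbb{R}^N_+),$$

with $v_\mu=-\infty$ elsewhere. Its concavity on $\mathbb{R}^N$ thus means concavity on $\mathbb{R}^N_+$. Whenever the greedy value does not depend on ties, this is the functional of [5].

**Lemma 4.1** *We have $v_\mu(c)\ge0$ for all $c\ge0$, and $v_\mu(\mathbf 1^F)\ge v(F)$ for all $F\in\mathcal F$.*

*Proof* Every Monge set satisfies $v(M_i)\ge v(\emptyset)=0$, so all terms of $\langle v,y(c)\rangle$ are non-negative.

Now let $c=\mathbf 1^F$. If no element of $F$ is selected, then $F\subseteq X_{k+1}$, whence $v(F)\le v(\mu(X_{k+1}))=0$. Otherwise, let $p_i$ be the first selected element of $F$. The earlier selections had weight zero and changed no weight, so $y_{M_i}=1$. Since $F\subseteq X_i$, we obtain $v_\mu(\mathbf 1^F)\ge v(M_i)\ge v(F)$. □

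## 5 Marginal vectors and convexity

### 5.1 Marginal vectors

Let $\pi=p_1\dots p_k$ be a ranking. List the remaining elements of $N$ as $p_{k+1},\dots,p_n$ and put

$$b^i=\mathbf 1^{M_i}\quad(i\le k),\qquad b^i=\mathbf 1^{\{p_i\}}\quad(i>k).$$

The $(0,1)$-vector $b^i$ has entry $1$ at $p_i$ and vanishes at $p_1,\dots,p_{i-1}$. Hence $b^1,\dots,b^n$ is a basis of $\mathbb{R}^N$. In particular, there is a unique vector $h^\pi$ with

$$h^\pi(M_i)=v(M_i)\quad(i\le k),\qquad h^\pi_{p_i}=0\quad(i>k),$$

the *marginal vector* of $\pi$. Taking the inner product of (4) with the marginal vector gives

$$v_\mu(c)=\langle v,y(c)\rangle=\langle c,h^{\pi(c)}\rangle\qquad\text{for all }c\ge0. \tag{5}$$

Let $K_\pi\subseteq\mathbb{R}^N_+$ be the cone of all vectors $\sum_j a_jb^j$ with $a_1,\dots,a_n>0$.

**Lemma 5.1** *On an input $c\in K_\pi$, every run of the greedy algorithm returns $\pi$.*

*Proof* Write $c=\sum_j a_jb^j$. Suppose that iteration $i\le k$ starts with $X=X_i$ and $\gamma=\sum_{j\ge i}a_jb^j$, as the first one does. Then $p_i$ has weight $a_i$. Any other element of $M_i$ is some $p_j$ with $j>i$ and has weight at least $a_i+a_j>a_i$. So $p_i$ is selected and $a_ib^i$ is subtracted from $\gamma$, which gives the same situation for $i+1$. After $k$ iterations the algorithm stops, because $\mu(X_{k+1})=\emptyset$. □

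Thus the rankings are precisely the sequences that the algorithm returns, however ties are broken.

### 5.2 Convexity

Following [5], we call $(\mathcal F,v,\mu)$ *convex* if $h^\pi$ is feasible for (1) for every ranking $\pi$.

**Theorem 5.1** (Faigle, Kern and Peis) *Let $v$ be a valuation and $\mu$ a ranking function. For any choice of the runs $(\pi(c),y(c))$, the following are equivalent:*

(a) *$(\mathcal F,v,\mu)$ is convex.*

(b) *$h^{\pi(c)}$ is an optimal solution of (1) for every $c\in\mathbb{R}^N_+$.*

(c) *$y(c)$ is an optimal solution of (2) for every $c\in\mathbb{R}^N_+$.*

(d) *$v_\mu$ is concave.*

*Proof* If $h^{\pi(c)}$ is feasible, then (3) and (5) show that both $h^{\pi(c)}$ and $y(c)$ are optimal. This proves (a) ⇒ (b) and (b) ⇒ (c).

For (c) ⇒ (d), let $c,d\ge0$ and $0\le t\le1$. The vector $ty(c)+(1-t)y(d)$ is feasible for (2) with right-hand side $tc+(1-t)d$. Its value $tv_\mu(c)+(1-t)v_\mu(d)$ is therefore at most the optimum $v_\mu(tc+(1-t)d)$.

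For (d) ⇒ (a), let $\pi$ be a ranking and $d\ge0$. Put $c=\lambda(b^1+\dots+b^n)$, where $\lambda>0$ exceeds the absolute values of the coordinates of $d$ in this basis. Then $c$ and $(c+d)/2$ lie in $K_\pi$. Concavity, Lemma 5.1 and (5) yield

$$v_\mu(d)\ \le\ 2\,v_\mu\Big(\frac{c+d}{2}\Big)-v_\mu(c)\ =\ \langle c+d,h^\pi\rangle-\langle c,h^\pi\rangle\ =\ \langle d,h^\pi\rangle .$$

By Lemma 4.1, the choice $d=\mathbf 1^{\{p\}}$ gives $h^\pi_p\ge0$ for each $p\in N$, and $d=\mathbf 1^F$ gives $h^\pi(F)\ge v(F)$ for each $F\in\mathcal F$. □

*Remark* Condition (a) does not refer to the chosen runs. So if one choice of runs gives a concave functional, then every run on every $c\ge 0$ solves both programs. The ambiguity of Example 4.1 can therefore arise only in non-convex structures.

## 6 Supermodularity in intersecting systems

We finally turn to the class of convex structures exhibited in [5, Sect. 6]. The proof given there compares the greedy solution with a lexicographically maximal dual optimum and relies on Theorem 5.1 to obtain convexity. Here we check the marginal vectors directly.

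### 6.1 Consecutive orders and supermodularity

Let $\preceq$ be a partial order on $\mathcal F$. Let $\mathcal S$ be a collection of pairs of distinct members of $\mathcal F$, where each $\mathcal S$-pair $F,G$ comes with sets $F\wedge G,\ F\vee G\in\mathcal F(F\cup G)$ such that

$$F\wedge G\preceq F,G\preceq F\vee G .$$

The hypotheses of [5] are that the order is *consecutive* (C), that $\mathcal S$ is an *intersecting submodular family* (I), and that $v$ is *$\mathcal S$-monotone* (SM) and *$\mathcal S$-supermodular* (S):

(C) $F'\preceq F\preceq F''$ implies $F'\cap F''\subseteq F$.

(I) Two distinct members of $\mathcal F$ form an $\mathcal S$-pair if they are comparable or intersect.

(SM) If $\mathcal G\subseteq\mathcal F$ contains no $\mathcal S$-pair and $F\preceq G$ for all $G\in\mathcal G$, then $v(F)\ge\sum_{G\in\mathcal G}v(G)$.

(S) $v(F\wedge G)+v(F\vee G)\ge v(F)+v(G)$ for every $\mathcal S$-pair.

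Both $F\wedge G$ and $F\vee G$ lie in $F\cup G$, and by (C) their common elements lie in $F\cap G$. So every $\mathcal S$-pair satisfies

$$\mathbf 1^{F\wedge G}+\mathbf 1^{F\vee G}\le\mathbf 1^F+\mathbf 1^G. \tag{6}$$

### 6.2 Feasibility of the marginal vectors

**Theorem 6.1** (Faigle, Kern and Peis) *Assume $v\ge0$ and (C), (I), (SM), (S). Let $\mu$ be a ranking function such that every non-empty $\mu(X)$ is $\preceq$-minimal in $\mathcal F(X)$. Then $(\mathcal F,v,\mu)$ is convex.*

*Remark* In [5], the relation $F\preceq G$ means that $F$ is preferred, and $\mu(X)$ is called maximal. The proof there places $\mu(N)$ first in a linear extension of $\preceq$, which is the condition stated above.

*Proof* We show by induction on $k$ that the marginal vector $h$ of a ranking $p_1\dots p_k$ is feasible. If $k=0$, then $\mu(N)=\emptyset$, so $v=0$ and $h=0$ is feasible.

Let $k\ge1$, $p=p_1$ and $M=M_1$. The hypotheses pass to $\mathcal F(N\setminus\{p\})$, where $p_2\dots p_k$ is a ranking whose marginal vector is the restriction of $h$. So $h$ satisfies all constraints that do not involve $p$. Let $x$ agree with $h$ outside $p$, and give $x_p$ the least value that makes $x$ feasible. It suffices to prove $x(M)\le v(M)$, for then $x(M)=v(M)=h(M)$ and hence $x=h$.

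Call $F\in\mathcal F$ *tight* if $x(F)=v(F)$, and put $T=\{q\in M\mid x_q>0\}$. Every $q\in T$ lies in a tight set. For $q=p$, this follows from the choice of $x_p$. Any other $q\in T$ is some $p_i$ with $2\le i\le k$ and lies in the tight set $M_i$.

Let $\mathcal G$ be a family of tight sets that covers $T$ and has as few members as possible. Each $G\in\mathcal G$ meets $M$. So either $G=M$, or $M\wedge G$ exists by (I) and equals $M$ by the minimality of $M$. In both cases $M\preceq G$.

Suppose that $\mathcal G$ contains an $\mathcal S$-pair $F,G$. By (S), feasibility, (6) and tightness,

$$v(F)+v(G)\le v(F\wedge G)+v(F\vee G)\le x(F\wedge G)+x(F\vee G)\le x(F)+x(G)=v(F)+v(G).$$

Hence $F\wedge G$ is tight, and (6) holds with equality at every element of $T$. Consider any $q\in T\cap(F\cup G)$. If $q\notin F\vee G$, this equality gives $q\in F\wedge G$. If $q\in F\vee G$, then (C) applied to $M\preceq F,G\preceq F\vee G$ gives $q\in F\cap G$, and the equality again gives $q\in F\wedge G$. So $F\wedge G$ can replace both $F$ and $G$ in $\mathcal G$, a contradiction.

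Thus (SM) applies to $M$ and $\mathcal G$, and we conclude

$$x(M)=x(T)\le\sum_{G\in\mathcal G}x(G)=\sum_{G\in\mathcal G}v(G)\le v(M).\qquad\square$$
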